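# Linear Observers Suffice for Robust Output Feedback of Positive Systems with Sign-Definite Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper treats discrete-time positive systems with time-varying interval uncertainty in the state and output matrices. The input matrix is known and nonnegative, and the input must stay above a linear function of the unmeasured state. If any causal controller stabilizes such a system, then so does a linear controller with finite memory, time-invariant after a start-up phase. It is found by a linear program of size polynomial in the dimensions and the memory, and the memory need not exceed the contraction time of any competing controller. The values of these programs converge to the optimal worst-case average state cost under positive noise of known mean. The results cover decentralized controllers, provided that each must respect its constraints for all admissible inputs of the others. When sensors read single states or differences, and unbounded positive noise enters every state, one program suffices and observers of the plant's order are optimal. In that same setting, stabilizability becomes undecidable if inputs may transfer material between states.

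## I. Introduction

In this paper, we determine when an uncertain positive system can be stabilized from measurements by inputs that remove material, without ever removing more than is available. Ohlin, Rantzer and Tegling [1] showed, for a known model, that feedback from a lower estimate of the state can stabilize a positive system. They ask for a theory of optimal control and estimation built on such observers. We give one that includes structured model uncertainty, for plants with a known nonnegative input matrix and a linear state cost. The observer, the Lyapunov function and the uncertainty multipliers are found jointly by linear programming. As the memory of the observer grows, no nonlinear, time-varying or adaptive controller does better.

Robust analysis of positive systems is convex [2], [3], and so are several problems of static feedback design [2], [4]. With full state information, the optimal and minimax regulators under state-proportional bounds are explicit [5], [6]. Dynamic output feedback is less well understood. After the negative result of [7], designs for interval positive systems were given in [8], [9], and interval observers were used for feedback in [10]. These works fix a controller structure and derive matrix inequalities for it. Linear programs for optimal interval observers appear in [11], again within a fixed structure. When such a design fails, it remains unknown whether another controller would succeed. Set-valued observers [12] address optimality over all controllers for additive disturbances, at the price of nonlinear controllers that optimize online. We know of no earlier convex synthesis of dynamic output feedback for interval positive systems that is exact against all causal controllers.

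The difficulty is that the model error scales with the state. The input therefore affects the accuracy of later estimates, and estimation cannot be designed in isolation. We resolve this by showing that a single constant noise signal is worst for all controllers at once, in the sense that it forces the optimal cost on each of them. Finding that signal is a convex problem, and its dual variables are the coefficients of a linear observer. The duality step is related to the classical optimality of linear methods in optimal recovery [13], which concerns estimation without feedback.

The argument also applies to several controllers with different sensors, where linear laws are in general not optimal [14]. We require each controller to meet its constraints whenever the others have met theirs. This is an assume–guarantee contract, an idea used in [15] to obtain convex restrictions of decentralized problems. Our result is exact among all controllers that honor the contract.

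Section II states the problem. Section III gives the linear program and the stabilization theorem, and Section IV treats stochastic noise. Section V gives conditions under which observers of order $n$ are optimal. Section VI shows that the sign condition on the inputs cannot be dropped, and Section VII concludes.

## II. Preliminaries

### A. Notation

Inequalities and maxima are element-wise, and $\mathbf 1$ is a vector of ones. We write $K_j$ for row $j$ of $K$ and $B_j$ for column $j$ of $B$, and use the same notation for index sets. A weight $c>0$ is fixed throughout, and $|x|=c^\top x$ for $x\in\mathbb R^n_+$. A matrix is Schur if its spectral radius is less than one. An infeasible minimization has value $\infty$.

### B. Problem setup

Consider
$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t)+Fd(t),\tag{1}$$
with $u\in\mathbb R^m$ and unknown $x(0)\in\mathbb R^n_+$. The noise $d=(w,v)$, with $E=[E_w\ \ E_v]$, satisfies
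$$0\le w(t)\le Gx(t)+g,\qquad v(t)\ge0.\tag{2}$$
Either part may be absent. The signal $v$ is the unbounded positive noise of [1]. The signal $w$ describes bounded noise and model error. For $x\ge0$, the vectors $\tilde Ax$ with $A\le\tilde A\le A+\Delta$ are exactly the vectors $Ax+w$ with $0\le w\le\Delta x$. Interval uncertainty in $C$ is represented in the same way.

The input must satisfy
$$s(t):=u(t)-Kx(t)\ge0.\tag{3}$$

**Assumption 1.** We have $B,E,G,g\ge0$, $K\le0$ and $A_K:=A+BK\ge0$. No column of $B$ is zero.

The matrices $C$ and $F$ are arbitrary. Negative inputs remove material, and $-K_jx$ is the amount available to input $j$. If $A\ge0$ and the columns of $B$ are distinct unit vectors, take $K=-B^\top A$. Then (3) says precisely that $x(t+1)\ge0$ for all noise. In general the next state is
$$x^+=A_Kx+Bs+Ed,\tag{4}$$
so (3) keeps the state nonnegative. Assumption 1 is in force until Section VI.

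The inputs are partitioned into *stations* $H\subset\{1,\dots,m\}$. Station $H$ observes a subvector $y_H$ of $y$, and these subvectors may overlap. A *controller* specifies, for each $H$ and $t$, an arbitrary Borel map from $y_H(0),\dots,y_H(t)$ to $u_H(t)$.

**Definition 1** *(Safety).* A controller is *safe* if the following holds for every $H$ and $t$. Take any trajectory of (1) with $x(0)\ge0$ in which (2) holds up to time $t$, (3) holds before time $t$, and $u_H$ is produced by the law of station $H$. Then $s_H(t)\ge0$.

With one station, this just says that (3) always holds in closed loop. With several it is stronger, since a station may rely on the constraints of the others but not on their particular laws.

For $g=0$, a safe controller is *stabilizing* if $x(t)\to0$ for all $x(0)\ge0$ and all noise satisfying (2) with $v=0$.

## III. Robust observers

Collect the signals at one instant in $\xi=(x,s,w,v)$, and put
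$$\sigma(\xi)=S\xi+\sigma_0:=(x,\ s,\ w,\ v,\ Gx+g-w).$$
All constraints are expressed by $\sigma(\xi)\ge0$. The map $\sigma$ is nondecreasing in $x$ and $s$.

A *window* is a sequence $\zeta=(\zeta(0),\dots,\zeta(N))$ of such vectors that satisfies (4), with no sign restrictions. Windows form a linear space $\mathcal W_N$. The state part of $\zeta(k)$ is denoted by $z(k)$. For $j\in H$, the *record*
$$R_j\zeta=\big(y_H(0),\dots,y_H(N),\ u_H(0),\dots,u_H(N-1)\big)$$
is the linear function of $\zeta$ obtained from $y=Cx+Fd$ and $u=Kx+s$.

### A. The synthesis program

By (3), $-u_j$ must be a lower estimate of $-K_jx$, with error $s_j$. We seek an estimate whose error is a nonnegative combination of recent values of $\sigma$.

The variables are free vectors $\ell_j$ and nonnegative vectors $p,q,\mu,\pi,\theta_{jk}$, for $1\le j\le m$ and $0\le k\le N$. Partition $\theta:=\sum_{j,k}\theta_{jk}$ like $\sigma$, as $(\theta^x,\theta^s,\theta^w,\theta^v,\theta^g)$. The constraints are
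$$\ell_j^\top R_j\zeta-q_jK_jz(N)=\sum_{k=0}^N\theta_{jk}^\top S\zeta(k)\quad\text{for all }j\text{ and }\zeta\in\mathcal W_N,\tag{5a}$$
$$p\ge c+A_K^\top p+G^\top\mu+\theta^x,\qquad q\ge B^\top p+\theta^s,\tag{5b}$$
$$\mu\ge E_w^\top p+\theta^w,\qquad\mu\ge\theta^g,\qquad\pi=E_v^\top p+\theta^v.\tag{5c}$$
Let $\gamma_N$ be the minimum of $g^\top\mu+\mathbf 1^\top\pi$ subject to (5). It suffices to impose (5a) on a basis of $\mathcal W_N$, so this is a linear program of size polynomial in $N$ and the dimensions. Its feasibility does not depend on $g$.

A solution has $p\ge c$ and hence $q>0$. With $\zeta_t=(\xi(t-N),\dots,\xi(t))$, define
$$u_j(t)=\begin{cases}0,&t<N,\\[1mm] q_j^{-1}\Big(\ell_j^\top R_j\zeta_t+\sum_k\theta_{jk}^\top\sigma_0\Big),&t\ge N.\end{cases}\tag{6}$$
From time $N$ on, this is a fixed affine function of the station's recent measurements and inputs. It is linear if $g=0$.

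**Lemma 1.** For any solution of (5), the controller (6) is safe. In closed loop there is a function $V(t)\ge|x(t)|$ with
$$V(t+1)-V(t)\le-|x(t)|+g^\top\mu+\pi^\top v(t),\qquad t\ge N.\tag{7}$$
If $g=0$ and $v=0$, then $|x(t)|\le\beta\lambda^t|x(0)|$ for constants $\beta$ and $\lambda<1$ independent of $x(0)$ and $w$.

*Proof.* Write $\sigma(t)$ for $\sigma(\xi(t))$. For $t<N$, safety follows from $K\le0$. For $t\ge N$, (5a) and (6) give
$$q_js_j(t)=\sum_{k=0}^N\theta_{jk}^\top\sigma(t-N+k),\tag{8}$$
whatever the other stations do. The $s$-part of $\zeta(N)$ is free in $\mathcal W_N$ and absent from the left side of (5a). Thus the $s$-block of $\theta_{jN}$ vanishes. All other terms in (8) are nonnegative under the premises of Definition 1, which proves safety.

With $x^+$ as in (4), define
$$D(\xi)=|x|+p^\top(x^+-x)+\theta^\top\sigma(\xi)-q^\top s.$$
Collecting terms,
$$\begin{aligned}D(\xi)={}&(c+A_K^\top p+\theta^x-p)^\top x+(B^\top p+\theta^s-q)^\top s+\pi^\top v\\&+(E_w^\top p+\theta^w)^\top w+(\theta^g)^\top(Gx+g-w).\end{aligned}\tag{9}$$
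When $\sigma(\xi)\ge0$, the second line is at most $\mu^\top(Gx+g)$ by (5c). Then (5b) gives $D(\xi)\le g^\top\mu+\pi^\top v$. Now set
$$V(t)=p^\top x(t)+\sum_{i=0}^{N-1}\sum_{k=0}^{i}\sum_j\theta_{jk}^\top\sigma(t-N+i).$$
In one step the triple sum changes by $\theta^\top\sigma(t)-\sum_{j,k}\theta_{jk}^\top\sigma(t-N+k)$. By (8), $V(t+1)-V(t)=D(\xi(t))$, which proves (7).

Let $g=0$ and $v=0$. Since $w(k)\le Gx(k)$ and $Bs(k)\le x(k+1)$, there is a constant $b$ such that, for $t\ge2N$,
$$V(t+1)\le V(t)\le b\sum_{k=t-N}^t|x(k)|\le b\,\big(V(t-N)-V(t+1)\big).$$
Hence $V$ contracts by the factor $b/(1+b)$ every $N+1$ steps. Finally, $V(N)$ and the states before time $N$ are bounded by a constant times $|x(0)|$. ∎

**Remark 1.** The input in (6) may be replaced by its minimum with zero, the record containing the inputs actually applied. The estimate $-u_j$ is then nonnegative. Safety is kept because $Kx\le0$, and (8) holds with "$\le$", which suffices for (7). The conclusions of Lemma 1 therefore also hold under the constraint $Kx\le u\le0$.

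### B. A bound for all controllers

**Definition 2** *(Obstruction).* A vector $\xi^*=(x^*,s^*,w^*,v^*)$ with $\sigma(\xi^*)\ge0$ is an *$N$-obstruction* if
$$x^*\le A_Kx^*+Bs^*+Ed^*\tag{10}$$
and for each $j$ there is $\zeta_j\in\mathcal W_N$ with
$$R_j\zeta_j=0,\qquad K_jz_j(N)\ge s_j^*,\qquad\sigma(\xi^*+\zeta_j(k))\ge0\quad(0\le k\le N).\tag{11}$$

Condition (11) describes an admissible perturbation that the station cannot see, and that forces it to leave at least $s_j^*$ unused. Condition (10) says that these leftovers sustain the state $x^*$.

We use two facts. First, the $N$-obstructions form a polyhedron that shrinks as $N$ grows, since a window can be truncated to its last entries. Second, an obstruction remains one if $x^*$ is raised to the right side of (10), since $A_K\ge0$ and $\sigma$ is nondecreasing in $x$.

**Lemma 2.** Let $\xi^*$ be an $N$-obstruction. Apply any safe controller, with $x(0)=x^*$ and constant noise $d(t)=d^*$. Then (2) holds and $x(t)\ge x^*$ for $0\le t\le N+1$.

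*Proof.* Whenever $x(t)\ge x^*$, the noise $d^*$ satisfies (2) because $G\ge0$. Let $t\le N$, and assume inductively that $x(k)\ge x^*$ for $k\le t$ and $s(k)\ge s^*$ for $k<t$.

Fix $j\in H$ and add the last $t+1$ entries of $\zeta_j$ to the closed-loop trajectory. The sum solves (1). Since $R_j\zeta_j=0$, it has the same $y_H$ up to time $t$ and the same $u_H$ before time $t$. It is therefore consistent with the law of $H$, which produces the same $u_j(t)$ on both trajectories. By monotonicity of $\sigma$,
$$\sigma\big(\xi(k)+\zeta_j(N-t+k)\big)\ge\sigma\big(\xi^*+\zeta_j(N-t+k)\big)\ge0$$
for $k<t$. The same holds for $k=t$ outside the $s$-block.

Definition 1 applies to the perturbed trajectory and gives $u_j(t)\ge K_j(x(t)+z_j(N))$. Thus $s_j(t)\ge K_jz_j(N)\ge s_j^*$. This holds for every $j$, so (4) and (10) give $x(t+1)\ge x^*$. ∎

The next lemma shows that Lemmas 1 and 2 leave no gap.

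**Lemma 3.** Fix $v^*\ge0$. The supremum of $|x^*|$ over $N$-obstructions with this $v^*$ equals the infimum of $g^\top\mu+\pi^\top v^*$ subject to (5).

*Proof.* The supremum is a linear program in $\xi^*$ and the $\zeta_j$. It is feasible, with everything except $v^*$ equal to zero. Attach multipliers $p$ to (10), and $q_j$ and $\theta_{jk}$ to the inequalities in (11). The Lagrangian is
$$D(\xi^*)+\sum_j\Big[q_jK_jz_j(N)+\sum_k\theta_{jk}^\top S\zeta_j(k)\Big].$$
It is to be maximized over $\sigma(\xi^*)\ge0$ and $\zeta_j\in\mathcal W_N\cap\ker R_j$.

Bracket $j$ is bounded above exactly when it vanishes on this subspace. Equivalently, it equals $\ell_j^\top R_j\zeta_j$ on $\mathcal W_N$ for some $\ell_j$, which is (5a).

The maximum over $w^*$ of the second line of (9) is $\mu^\top(Gx^*+g)$, where $\mu=\max(E_w^\top p+\theta^w,\theta^g)$ is the least vector allowed by (5c). The supremum over $x^*,s^*\ge0$ is then finite exactly when (5b) holds, and it equals $g^\top\mu+\pi^\top v^*$. Linear programming duality gives the claim, including the value $\infty$. ∎

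**Theorem 1.** Let Assumption 1 hold and $g=0$. The following are equivalent:

1. Some safe controller is stabilizing.
2. The constraints (5) are feasible for some $N$.
3. A linear controller of the form (6) is safe and exponentially stabilizing.

Moreover, suppose that for some $T\ge1$ a safe controller achieves $|x(T)|<|x(0)|$ for all nonzero $x(0)\ge0$ and all noise satisfying (2) with $v=0$. Then (5) is feasible for $N=T-1$.

*Proof.* Lemma 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.

If (5) is infeasible for a given $N$, Lemma 3 gives an $N$-obstruction with $v^*=0$ and $x^*\ne0$. By Lemma 2, every safe controller then has a trajectory with $x(N+1)\ge x(0)\neq0$. This proves the last statement.

For $1\Rightarrow2$, suppose that (5) is infeasible for all $N$. Since $g=0$, the $N$-obstructions with $v^*=0$ form a decreasing sequence of nonzero closed cones. By compactness of the unit sphere they have a common point $\xi^*\ne0$. If $x^*=0$, then $w^*=0$, so $s^*\ne0$ and $Bs^*\ne0$. After raising $x^*$ we may therefore assume $x^*\ne0$. Lemma 2 gives $x(t)\ge x^*$ for all $t$ under every safe controller, so none is stabilizing. ∎

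**Remark 2** *(Positivization).* In Theorem 1 and Section IV, the condition $K\le0$ serves only to provide a safe start-up law. Suppose that $K$ has arbitrary signs and that some safe controller exists. Safety at $t=0$ bounds $K_jx$ from above on $\{\sigma(\xi)\ge0,\ y_H=0\}$. By duality, (5a) then has a solution with $N=0$ and $q_j=1$. The corresponding static law is safe and can replace $u=0$ in (6). With this change, the results also cover matrices $A$ with negative entries, as long as $A_K\ge0$.

**Example 1.** Add model error to the plant of [1, Example 1]:
$$x^+=\begin{bmatrix}1.2&0.2\\0&0.2\end{bmatrix}x+u+w,\qquad y=x_1-x_2,\qquad0\le w\le\delta|x|\mathbf 1.\tag{12}$$
Here $c=\mathbf 1$, $K=-A$, and $v$ is absent. Each entry of $A$ may thus increase by up to $\delta$. We show that a safe stabilizing controller exists exactly when
$$\delta<\delta^*=\frac{\sqrt{721}-11}{60}\approx0.264.$$
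With $\kappa=1/(6+10\delta)$, this condition reads $\delta(3.6+1.6\kappa)<1$.

For sufficiency, use $u=-A\underline x$ with $\underline x(0)=0$ and
$$\underline x_2^+=\kappa(y^+-u_1+u_2+\delta y)-0.2y+u_2,\qquad\underline x_1^+=\underline x_2^++y^+.$$
For $t\ge1$, substitution gives $x-\underline x=\varepsilon\mathbf 1$, where
$$\varepsilon^+=\kappa(\delta|x|-w_1)+(1+\kappa)w_2\ge0.$$
The increment of $|x|+1.6\varepsilon$ is at most $(\delta(3.6+1.6\kappa)-1)|x|$. Hence $|x(t)|$ is summable for $\delta<\delta^*$.

For necessity, it suffices to take $\delta=\delta^*$. Put $\varepsilon=(1+\kappa)\delta$, $w^*=\delta\mathbf 1$, $s^*=\varepsilon A\mathbf 1$ and $x^*=s^*+w^*$, so that $|x^*|=1$. Let $\varepsilon_1=5\kappa\delta$. Keep $u$ fixed, and perturb $w$ at times $N-2$, $N-1$ and $N$ by $-\varepsilon_1\mathbf 1$, $(-2\delta\varepsilon_1,-\delta)$ and $-w^*$. Then $z(N-1)=-\varepsilon_1\mathbf 1$ and $z(N)=-\varepsilon\mathbf 1$, and neither is visible in $y$. Since $\varepsilon_1\le\delta\le\varepsilon\le x_2^*\le x_1^*$, condition (11) holds. This is an obstruction for every $N$.

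## IV. Stochastic noise

Now allow any $g\ge0$. As in [1], let $v$ be random with $\mathbb E[v(t)]=\mathbf 1$. The cost of a safe controller is
$$J=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E|x(t)|.$$
The supremum runs over $x(0)\ge0$ and all noise processes with this mean that satisfy (2). Neither independence nor a particular distribution is assumed. The ordering of state and estimates in [1, Theorem 2] holds in expectation, whereas safety requires (3) on every sample path.

**Theorem 2.** Under Assumption 1, $\gamma_N$ is nonincreasing and
$$\inf_{\text{safe controllers}}J=\lim_{N\to\infty}\gamma_N.$$
If $\gamma_N<\infty$, the controller (6) obtained from an optimal solution has $J\le\gamma_N$.

*Proof.* The quantity $V(N)$ in Lemma 1 is bounded by an affine function of $x(0)$ and $v(0),\dots,v(N-1)$, so it has finite mean. Summing (7) and taking expectations gives $J\le\gamma_N$.

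Let $\mathcal O_N$ be the set of $N$-obstructions with $v^*=\mathbf 1$. By Lemma 3, $\gamma_N=\sup_{\mathcal O_N}|x^*|$. This is nonincreasing, and we call its limit $\gamma_\infty$.

Suppose that some $\gamma_N$ is finite. Raising $x^*$ shows that $|Bs^*|\le\gamma_N$ on $\mathcal O_N$. Hence $x^*$, $s^*$ and $w^*$ are bounded there. For large $N$, the sets $\{\xi^*\in\mathcal O_N:|x^*|\ge\gamma_\infty\}$ are thus compact, nonempty and nested. Lemma 2, applied to a common point, gives $J\ge\gamma_\infty$ for every safe controller.

Suppose instead that every $\gamma_N$ is infinite. The proof of Theorem 1 gives a vector $\xi^*$ with $x^*\ne0$ and $v^*=0$ that is an obstruction for all $N$ when $g$ is replaced by zero. For every $\alpha>0$, the vector $\alpha\xi^*+(0,0,0,\mathbf 1)$ then lies in all $\mathcal O_N$. Lemma 2 gives $J\ge\alpha|x^*|$, so $J=\infty$. ∎

The memory needed to match a competing controller is governed by its transient.

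**Corollary 1.** Let Assumption 1 hold. Suppose that some safe controller satisfies $\sum_{t<T}\mathbb E|x(t)|\le\gamma T+\beta|x(0)|$ for all $T$, all $x(0)\geq 0$ and all noise processes as above. Then
$$\gamma_N\le\frac{\gamma}{1-\beta/(N+2)}\qquad\text{whenever }N+2>\beta.$$

*Proof.* For $\xi^*\in\mathcal O_N$, Lemma 2 gives $(N+2)|x^*|\le\gamma(N+2)+\beta|x^*|$. ∎

## V. Observers of order $n$

For a natural class of sensors, the limit in Theorem 2 is the value of one linear program and is attained.

**Assumption 2.**

(a) For each state, $E_v$ has a column that is a positive multiple of the corresponding unit vector.

(b) We have $y=Cx+\eta$, where $\eta$ is a subvector of $w$ that does not enter the state equation. Write its bounds as $Cx\le y\le\overline Cx+h$. Each row of $\overline C$ has at most one positive entry, and each row of $C$ has at most one negative entry.

Part (b) covers sensors that read one state or a weighted difference of two, with uncertain gains and bounded noise. The sign pattern is that of polyhedra with a least element [16].

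For each station, put
$$A_H=A_K-B_HK_H\ge0,\qquad f_H(\xi)=\sum_{j\notin H}B_js_j+Ed,$$
so that $x^+=A_Hx+B_Hu_H+f_H(\xi)$. Let $\gamma^*$ be the supremum of $|x|$ over $\xi$ and vectors $e_H\in\mathbb R^n_+$, subject to $\sigma(\xi)\ge0$, $v=\mathbf 1$ and, for all $H$,
$$x\le x^+,\qquad s_H\le-K_He_H,\tag{13a}$$
$$e_H\le x,\tag{13b}$$
$$e_H\le A_He_H+f_H(\xi),\tag{13c}$$
$$C_l(x-e_H)\le y_l\le\overline C_l(x-e_H)+h_l\quad\text{for each sensor }l\text{ of }H.\tag{13d}$$
Here $x^+$ and $y$ are the linear functions of $\xi$ given by (4) and (1). The program is feasible, with all variables except $v$ equal to zero.

**Theorem 3.** Under Assumptions 1 and 2, the infimum of $J$ over all safe controllers is $\gamma^*$. If it is finite, it is attained by $u_H=K_H\underline x_H$, where $\underline x_H\le x$ is produced by a time-invariant affine observer of order $n$. If $g=0$, a safe stabilizing controller exists exactly when $\gamma^*<\infty$, and this controller is then linear and stabilizing.

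*Proof.* *Lower bound.* Take a feasible point of (13). Raising each $s_H$ to $-K_He_H$ preserves feasibility, so assume equality.

Fix $H$ and define $\xi'$ as follows. Let $x'=x-e_H$ and $s'=0$. Let $\eta_l'=y_l-C_lx'$ for the sensors of $H$, and let the other components of $w'$ be zero. By (13c) and Assumption 2(a), we can choose $v'\ge0$ with
$$E_vv'=A_He_H+f_H(\xi)-e_H.$$
Then $\sigma(\xi')\ge0$ by (13b) and (13d). The constant sequence $\xi'-\xi$ is a window, because
$$-A_Ke_H-Bs+E(d'-d)=-A_He_H-f_H(\xi)+E_vv'=-e_H.$$
It leaves $y_H$ and $u_H$ unchanged, and $K_H(-e_H)=s_H$. Thus $\xi$ is an $N$-obstruction for all $N$. Consequently $\gamma_N\ge\gamma^*$ for all $N$, and $J\ge\gamma^*$ for every safe controller. If $g=0$ and $\gamma^*=\infty$, Theorem 1 excludes stabilization.

*Estimation rules.* Assume $\gamma^*<\infty$. An inequality in (13d) bounds either $\overline C_le_H$ or $-C_le_H$ by a component of $\sigma(\xi)$. If that row has no positive entry, the inequality is automatic and we discard it. After scaling, every remaining scalar inequality $a$ in (13b)–(13d) has the form
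$$(e_H)_{i(a)}\le P_ae_H+\varphi_a(\xi).$$
Here $P_a\ge0$ is a row vector, and $\varphi_a$ is affine and nonnegative on $\{\sigma\ge0\}$.

Each inequality corresponds to a rule for estimating state $i=i(a)$:

- For (13b), set $\underline x_i=0$.
- For (13c), set $\underline x_i=\hat x_i$, where $\hat x^+=A_H\underline x+B_Hu_H$.
- For (13d), solve $C_l\underline x=y_l$ or $\overline C_l\underline x+h_l=y_l$, respectively, for $\underline x_i$.

Under rule $a$, the error $e=x-\underline x$ satisfies $e_i=P_ae+\varphi_a(\xi)$. For the rules from (13c), the right side is evaluated one step earlier.

*Weights.* By duality there are multipliers $p,q\ge0$ for (13a), $\alpha_a\ge0$ for the rules, and $\pi$ for $v=\mathbf 1$, such that
$$|x|+p^\top(x^+-x)-q^\top s+\sum_a\alpha_a\varphi_a(\xi)\le\gamma^*+\pi^\top(v-\mathbf 1)\tag{14}$$
whenever $\sigma(\xi)\ge0$, and
$$\sum_{a\text{ of }H}\alpha_a\big(e_{i(a)}-P_ae\big)\ge-q_H^\top K_He\tag{15}$$
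for all $H$ and $e\ge0$. With $p,q,\pi$ fixed, choose $\alpha\ge0$ of least sum in the closed set defined by (14) and (15).

Fix a station and let $\tau_i$ be the sum of its $\alpha_a$ with $i(a)=i$. Average its rules for state $i$ with weights $\alpha_a/\tau_i$. If $\tau_i=0$, use the rule $\underline x_i=0$. Let $P$ and $\varphi$ collect the averaged rows and functions. Then (15) reads
$$\tau^\top(I-P)\ge-q_H^\top K_H\ge0.\tag{16}$$

We claim that $P$ is Schur. Otherwise, Perron–Frobenius theory gives a nonzero $\psi\ge0$ with $\psi^\top P=\rho\psi^\top$ and $\rho\ge1$. If $\psi_i>0$, then $P_{ki}>0$ for some $k$. Row $k$ is nonzero, so $\tau_k>0$, and (16) gives $\tau_i\ge\tau_kP_{ki}>0$. Hence $\tau-\epsilon\psi\ge0$ for small $\epsilon>0$. Replace $\tau$ by this vector, keeping the weights. This preserves (16) because $\rho\ge1$, and preserves (14) because $\varphi_a\ge0$. It also lowers the sum of $\alpha$, a contradiction.

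*The observer.* Let $\Lambda$ be the diagonal matrix of the weights on the rules from (13c). Write
$$P=P_0+\Lambda A_H,\qquad\varphi=\varphi_0+\Lambda f_H.$$
Since $0\le P_0\le P$, the inverse $(I-P_0)^{-1}$ exists and is nonnegative. The averaged rules form the observer
$$(I-P_0)\underline x=\Lambda\hat x+Ly_H-l_0,\qquad\hat x^+=A_H\underline x+B_Hu_H,\qquad\hat x(0)=0,$$
with constant $L$ and $l_0$, where $l_0=0$ if $g=0$. With $\hat e=x-\hat x$, its errors satisfy
$$(I-P_0)e=\Lambda\hat e+\varphi_0(\xi),\qquad\hat e^+=A_He+f_H(\xi),\qquad\hat e(0)=x(0).$$
The function $\varphi_0$ does not depend on $s$. Under the premises of Definition 1, induction therefore gives $e,\hat e\ge0$. Hence $s_H=-K_He\ge0$ and the controller is safe.

Finally, let $V=p^\top x+\sum_H\tau_H^\top\Lambda_H\hat e_H\ge0$, with station indices restored. By the error equations, (16) and (14),
$$\begin{aligned}V^+-V&=p^\top(x^+-x)+\sum_H\tau_H^\top\big(\varphi_H(\xi)-(I-P_H)e_H\big)\\&\le p^\top(x^+-x)+\sum_a\alpha_a\varphi_a(\xi)-q^\top s\\&\le-|x|+\gamma^*+\pi^\top(v-\mathbf 1).\end{aligned}$$
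Summing and taking expectations gives $J\le\gamma^*$.

If $g=0$, the left side of (14) is linear and $\{\sigma\ge0\}$ is a cone. Scaling $\xi$ shows that the right side can be replaced by $\pi^\top v$. For $v=0$ we obtain $\sum_t|x(t)|\le V(0)$, so $x(t)\to0$. ∎

**Example 2.** Add unit-mean noise $v\ge0$ to both states of (12). Assumption 2 now holds, and (13d) forces $e=\varepsilon\mathbf 1$. The second row of (13c) gives $0.8\varepsilon\le\delta|x|+1$. Then (13a) gives
$$|x|\le1.6\varepsilon+2(\delta|x|+1)\le4(\delta|x|+1).$$
Conversely, the point $x=(2.75a,1.25a)$, $\varepsilon=1.25a$, $s=Ae$, $w=(a-1)\mathbf 1$ is feasible whenever $1\le a\le4\delta a+1$. The optimal cost over all safe controllers is therefore $4/(1-4\delta)$ for $\delta<1/4$, and infinite otherwise. The margin is smaller than in Example 1 because the estimate used there relies on an upper bound on the inflow.

## VI. Inputs of mixed sign

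An input that moves material from one state to another gives a column of $B$ with both signs. The natural constraint is then
$$Kx\le u\le0,\tag{17}$$
and safety now includes both inequalities. With full state information, such inputs are covered by the explicit solutions of [5], [6]. For robust output feedback they change the problem completely.

We use the undecidability of the threshold problem for probabilistic automata on two letters [17], [18], stated here with accepting and rejecting states exchanged.

**Proposition 1.** Given rational column-stochastic matrices $Q_0,Q_1$, a rational probability vector $z_0$, a $0/1$ vector $f$ and a rational $\lambda\in(0,1)$, it is undecidable whether $f^\top\Pi z_0<\lambda$ for some finite, possibly empty, product $\Pi$ of $Q_0$ and $Q_1$.

**Theorem 4.** Consider plants with one station, rational data and $g=0$ that satisfy Assumption 2, under the constraint (17).

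1. Under Assumption 1, the existence of a safe stabilizing controller is decidable in polynomial time.
2. It is undecidable if the condition $B\ge0$ in Assumption 1 is weakened to $Ax+Bu\ge0$ for all $x\ge0$ and all $u$ satisfying (17).

*Proof.* By Theorem 1 and Remark 1, the bound $u\le0$ does not affect stabilizability under Assumption 1. By Theorem 3, it remains to test whether one linear program is bounded. This proves the first statement.

For the second, let $M_0,M_1\ge0$ be rational square matrices with entries at most an integer $\Gamma\ge1$. Consider vector states $a,b_0,b_1$ and scalar states $\beta_0,\beta_1,\chi$, with
$$\begin{aligned}b_0^+&=a+u,&\beta_0^+&=\mathbf 1^\top(a+u),&\chi^+&=w,\\b_1^+&=-u,&\beta_1^+&=-\mathbf 1^\top u,&a^+&=M_0b_0+M_1b_1+\Gamma(\chi+u')\mathbf 1.\end{aligned}$$
Each state also receives its own component of $v$. The bounds are $-a\le u\le0$, $-\chi\le u'\le0$ and $0\le w\le\mathbf 1^\top a$. The state $a$ is measured exactly, and two further sensors satisfy $\chi-\beta_i\le y_i\le\chi$ for $i=0,1$. This plant belongs to the stated class. We prove two claims about it.

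*(A) If $M_{\omega_k}\cdots M_{\omega_0}\to0$ for some binary sequence $\omega$, then a safe stabilizing controller exists.*

Take $u(t)=-\omega_{\lfloor t/2\rfloor}a(t)$ and $u'=-\max(0,y_0,y_1)$. This is safe. If $v=0$, one of $\beta_0,\beta_1$ vanishes at each $t\ge1$, so $u'=-\chi$. Hence $a(t+2)=M_{\omega_{\lfloor t/2\rfloor}}a(t)$, and all states tend to zero.

*(B) If some $a_0\ge0$ has $\mathbf 1^\top Ma_0\ge1$ for all finite products $M$ of $M_0,M_1$, then no safe controller is stabilizing.*

Start from $a=a_0$ with all other states zero. Let $v=0$ and $w=\mathbf 1^\top a$, and let both sensors report $\chi-\beta$, where $\beta=\min(\beta_0,\beta_1)$. At time $t+1$ we have $\chi=\beta_0+\beta_1$ and $\beta_i=\mathbf 1^\top b_i$. The same measurements would have arisen had $w(t)$ been smaller by $\beta$ and the last readings exact. Safety therefore forces $\chi+u'\ge\beta$. Choosing $i$ with $\beta_{1-i}=\beta$, we get
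$$a(t+2)\ge M_ib_i+\Gamma(\mathbf 1^\top b_{1-i})\mathbf 1\ge M_i(b_0+b_1)=M_ia(t).$$
So $\mathbf 1^\top a(2k)\ge1$ for all $k$, which proves (B).

It remains to encode Proposition 1, for which we adapt the reset construction of [19]. Let $Z=z_0f^\top/\lambda$ and
$$M_0=\begin{bmatrix}Q_0&Q_1\\0&0\end{bmatrix},\qquad M_1=\begin{bmatrix}0&Z\\I&0\end{bmatrix}.$$
On vectors $(z,0)$, the products $M_0$, $M_0M_1$ and $M_1^2$ act as $Q_0$, $Q_1$ and $Z$.

Suppose that $f^\top\Pi z_0<\lambda$ for some $\Pi$. Then $\Pi Z$ has rank at most one and trace in $[0,1)$, so its powers tend to zero. Applying $M_0$ once and then repeating the encoding of $\Pi Z$ gives a sequence as in (A).

Otherwise, every product maps $a_0=(z_0,0)$ to $(\alpha\Pi z_0,0)$ or $(0,\alpha\Pi z_0)$ for some $\Pi$ and $\alpha\ge1$. Then (B) applies. Deciding stabilizability would thus decide the problem of Proposition 1. ∎

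## VII. Conclusion

For positive systems with a known nonnegative input matrix and the constraint $u\ge Kx$, robust output feedback is characterized exactly by a sequence of linear programs. Their solutions are affine observers, and their duals are constant noise signals that no safe controller can overcome. Under Assumption 2, one program and observers of order $n$ suffice. With inputs of mixed sign, the same stabilization problem has no algorithmic solution.

Several questions remain. Outside Assumption 2, we bound the memory by the transient of a competing controller, but not by the plant data alone. Input costs, uncertainty in $B$ and prior upper bounds on the initial state are not covered. For several stations, we do not know how much is gained by letting each rely on the particular laws of the others.

## References

[1] D. Ohlin, A. Rantzer and E. Tegling, "Positive observers revisited," arXiv:2603.22924, 2026.

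[2] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization," *Int. J. Robust Nonlinear Control*, 2013.

[3] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Autom. Control*, 2016.

[4] A. Rantzer, "Scalable control of positive systems," *Eur. J. Control*, 2015.

[5] A. Rantzer, "Explicit solution to Bellman equation for positive systems with linear cost," in *Proc. IEEE CDC*, 2022.

[6] A. Gurpegui, E. Tegling and A. Rantzer, "Minimax linear optimal control of positive systems," *IEEE Control Syst. Lett.*, 2023.

[7] M. Ait Rami and F. Tadeo, "Positive observation problem for linear discrete positive systems," in *Proc. IEEE CDC*, 2006.

[8] Z. Shu, J. Lam, H. Gao, B. Du and L. Wu, "Positive observers and dynamic output-feedback controllers for interval positive linear systems," *IEEE Trans. Circuits Syst. I*, 2008.

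[9] Z. Li and S. Zhu, "Dynamic output feedback stabilization of controlled positive discrete-time systems with delays," *Discrete Dyn. Nat. Soc.*, Art. 640806, 2010.

[10] D. Efimov, T. Raïssi and A. Zolghadri, "Control of nonlinear and LPV systems: Interval observer-based framework," *IEEE Trans. Autom. Control*, 2013.

[11] C. Briat and M. Khammash, "Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays," *Automatica*, 2016.

[12] J. S. Shamma and K.-Y. Tu, "Set-valued observers and optimal disturbance rejection," *IEEE Trans. Autom. Control*, 1999.

[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[14] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[15] W. Lin and E. Bitar, "Decentralized control of constrained linear systems via assume-guarantee contracts," in *Proc. ACC*, 2020.

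[16] R. W. Cottle and A. F. Veinott, "Polyhedral sets having a least element," *Math. Program.*, 1972.

[17] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[18] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, 2003.

[19] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, 2000.
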